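\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\hU}{\widehat{\mathcal U}}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bbe}{\mathbb E}
\newcommand{\PA}{P_{\mathrm A}(n)}
\newcommand{\PNA}{P_{\mathrm{NA}}(n)}

\begin{document}

\title{A Short Proof of the Adaptive Sensing Tradeoff\\ for Congested Spectrum Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cognitive radio in a congested band has to locate a few vacant channels (spectrum holes) among many occupied ones. Tajer, Castro, and Wang proposed an adaptive procedure for this task and derived a closed-form expression for its asymptotic error probability from concentration inequalities and limit laws of order statistics. We obtain the expression from Bayes' rule and two union bounds. Given the measured energies, the selected channels are occupied \emph{independently} and at nearly \emph{identical} odds, so the expression can be read off directly. The argument controls the relative error at every power level. It shows that the expression is always asymptotically exact given that the band contains as many holes as are requested. Without this conditioning, a term absent from the original statement must be added, which matters only for extremely strong active users.
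\end{abstract}

\section{Introduction}

\subsection{Background}

A secondary user may transmit only on channels that no other user is occupying, and the time it spends looking for them is lost to communication. When holes are rare, sampling all channels equally spends most of that time on channels that a rough measurement would have ruled out. The procedure of Tajer, Castro, and Wang~\cite{TCW} therefore begins with $K$ \emph{exploration} cycles, each of which removes about half of the occupied channels. A \emph{detection} phase then takes $m$ fresh samples from each remaining channel and reports the $T$ channels of least energy.

Suppose that each of $n$ channels is a hole with probability $\epsilon_n$, where $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, and that the active users are received with power at least $\gamma_n$. The main result of that paper \cite[Theorem~2]{TCW} states that the worst-case probability of reporting an occupied channel satisfies\footnote{As in \cite{TCW}, $a_n\doteq b_n$ means $a_n/b_n\to1$, and $a_n=\omega(b_n)$ means $a_n/b_n\to\infty$.}
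\begin{equation}\label{eq:TCW}
\PA\doteq 1-\Big(1+\big[2^K\epsilon_n(1+\gamma_n)^m\big]^{-1}\Big)^{-T}.
\end{equation}
The case $K=0$ describes non-adaptive sensing. The gains in agility and in power that are attributed to adaptation all rest on \eqref{eq:TCW}.

\subsection{Related Works}

The only derivation of \eqref{eq:TCW} known to us is the original one. It fixes the occupancy pattern and then studies the energies. Following the analysis of distilled sensing~\cite{HCN}, it tracks the numbers of surviving holes and occupied channels from cycle to cycle with the inequalities of Chernoff and Hoeffding. It then proves a limit law for the low order statistics of Gamma samples, integrates one limiting distribution against another, and sums the resulting series. Tajer and Poor~\cite{TP} analyze a related search procedure, also through limit laws of order statistics. Both papers write the posterior probability of success as a product over channels, but they use this product to derive the decision rule and not to evaluate its error.

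In another line of work the channels are examined one at a time until a single hole is accepted~\cite{Lai,MTN}. For such searches Malloy, Tang, and Nowak \cite[Eq.~(3)]{MTN} express the error probability through the odds that an accepted channel is occupied. Their expression has the shape of \eqref{eq:TCW} with $T=1$, although no ranking of channels takes place there.

The idea we use for handling the ranking is classical. When independent pairs are sorted by one coordinate, the other coordinates are conditionally independent given the sorted values. This fact underlies the nearest neighbor analysis of Cover and Hart~\cite{CH} and Bhattacharya's study of induced order statistics~\cite{Bha}. Recent uses appear in econometrics~\cite{BCK} and in multiple testing~\cite{XW}. In that language, the reported channels are the $T$ nearest neighbors of zero energy.

\subsection{Contribution}

We reverse the conditioning of \cite{TCW}: we fix the energies and study the occupancy pattern. Let
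\begin{equation}\label{eq:rho}
\rho\triangleq\frac{1}{2^K\epsilon_n(1+\gamma_n)^m}
\quad\text{and}\quad
g(x)\triangleq1-(1+x)^{-T}.
\end{equation}
By Bayes' rule, a channel that survives exploration and shows almost no energy is occupied at odds of about $\rho$ to $1$. Hence $T$ such channels are all holes with probability about $(1+\rho)^{-T}$, and the error probability is about $g(\rho)$, the right-hand side of \eqref{eq:TCW}. The proof built on this observation differs from the earlier one in two respects.
\begin{enumerate}
\item It needs neither the distribution of an order statistic nor the number of channels that survive a cycle. Its tools are Bayes' rule, Markov's inequality, and the union bound.
\item It controls the \emph{ratio} of the two sides of \eqref{eq:TCW} also when they tend to zero, which convergence in distribution does not do. The outcome is
\[
\PA\doteq g(\rho)+P(\text{fewer than $T$ holes exist})
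\]
for every sequence $\gamma_n$. The last term cannot always be dropped (Remark~\ref{rem:floor}), so \eqref{eq:TCW} is false in an extreme range of powers. We prove it in every case in which it is true, and in particular whenever $\log(1+\gamma_n)=o(n\epsilon_n)$.
\end{enumerate}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:NA} states the result for the non-adaptive baseline. Section~\ref{sec:A} proves the general result and recovers the gains of adaptation. Section~\ref{sec:conc} concludes.

\section{System Description and Problem Statement}\label{sec:model}

\subsection{System Setup}

We use the model of \cite{TCW}. The occupancy indicators $Z_1,\dots,Z_n\in\{0,1\}$ are i.i.d.\ with $P(Z_i=0)=\epsilon_n$. The holes form the set $\cH_0\triangleq\{i:Z_i=0\}$, and the occupied channels form its complement $\cH_1$. Given $\{Z_i\}$, all samples are independent, and those of channel $i$ are distributed as $\mathcal N_{\mathbb C}(0,1+p_iZ_i)$. The powers $p_i$ are unknown constants with a known lower bound $\gamma_n>0$. Thus the energy of $M$ samples of channel $i$ is $1+p_iZ_i$ times a $\mathrm{Gamma}(M,1)$ variable, whose density is $y^{M-1}e^{-y}/(M-1)!$ for $y>0$.

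\subsection{Sensing Goal}

For a fixed $T\geq1$, a procedure reports a set $\hU$ that should consist of $T$ holes. Define the \emph{error} and \emph{feasibility} events
\[
\cE\triangleq\{\hU\cap\cH_1\neq\emptyset\}
\quad\text{and}\quad
\cF\triangleq\{|\cH_0|\geq T\},
\]
and let $\pi_n\triangleq P(\cF^c)$, which does not depend on the procedure. Reliability is measured by the supremum of $P(\cE)$ over all powers $p_i\geq\gamma_n$.\footnote{The displayed definitions in \cite{TCW} have a minimum here. The text and proofs there concern the worst case $p_i=\gamma_n$, and we follow them.} We denote it by $\PNA$ for the non-adaptive procedure and by $\PA$ for the adaptive one.

We record two elementary facts. First, for $B\sim\mathrm{Binomial}(N,q)$, Markov's inequality gives
\begin{equation}\label{eq:bin}
P(B<T)\leq 2^T\,\bbe[2^{-B}]\leq 2^Te^{-Nq/2}.
\end{equation}
In particular $\pi_n\leq2^Te^{-n\epsilon_n/2}$. Second, $g(x)\geq x/(1+x)$, and $g$ is increasing and concave with $g(0)=0$. Hence
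\begin{equation}\label{eq:g}
g(x)\leq g(cx)\leq c\,g(x)\quad\text{for } c\geq1,
\end{equation}
so that $x_n\doteq y_n$ implies $g(x_n)\doteq g(y_n)$.

\section{Non-Adaptive Spectrum Detection}\label{sec:NA}

The non-adaptive procedure takes a fixed number $M$ of samples from every channel and reports the $T$ channels of least energy. It must err when the band has fewer than $T$ holes, however strong the active users are. This already limits the range of \eqref{eq:TCW}.

\begin{remark}[Error Floor]\label{rem:floor}
Let $\epsilon_n=(\log n)/n$ and $\gamma_n=n^2$. The band has no hole with probability $(1-\epsilon_n)^n\doteq1/n$, whereas $g(\rho)\leq T\rho\leq T/(n\log n)$. The ratio of the two sides of \eqref{eq:TCW} therefore tends to infinity for $K=0$.
\end{remark}

The next theorem shows that this floor is the only correction that \cite[Theorem~1]{TCW} requires.

\begin{theorem}[Non-Adaptive Tradeoff]\label{thm:NA}
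If $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, then for every sequence $\gamma_n>0$,
\[
\PNA\doteq g\big([\epsilon_n(1+\gamma_n)^M]^{-1}\big)+\pi_n.
\]
\end{theorem}
\begin{IEEEproof}
This is the case $K=0$ of Theorem~\ref{thm:A} below.
\end{IEEEproof}

\section{Adaptive Spectrum Detection}\label{sec:A}

\subsection{Adaptive Sensing Procedure}

Write $\theta\triangleq1+\gamma_n$. In cycle $k=1,\dots,K$, the procedure of \cite{TCW} takes $M_k$ samples from each channel still under consideration. It keeps the channel if their energy is below $\lambda_k\theta$, where $\lambda_k$ is the median of $\mathrm{Gamma}(M_k,1)$. We call a channel \emph{retained} if it passes all $K$ cycles. A retained channel $i$ receives $m\triangleq M_{K+1}$ further samples, whose energy we denote by $Y_i$. For a discarded channel we set $Y_i=\infty$. The output $\hU$ consists of the $T$ retained channels with the smallest $Y_i$, or of all retained channels if there are fewer than $T$. Ties among retained channels have probability zero.

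It is convenient to draw all the randomness in advance. Let $G_i^k\sim\mathrm{Gamma}(M_k,1)$, for $i\leq n$ and $k\leq K+1$, be independent of each other and of $\{Z_i\}$. Let $(1+p_iZ_i)G_i^k$ be the energy that channel $i$ shows at stage $k$ if it gets there. Then $Y_i$ depends on the variables of channel $i$ alone.

\begin{remark}[Worst Case]\label{rem:worst}
The event $\cE$ occurs exactly when some retained occupied channel has fewer than $T$ holes below it in energy. With $\{Z_i\}$ and $\{G_i^k\}$ held fixed, lowering the powers cannot increase $Y_i$ for an occupied channel, and it does not affect the holes. It therefore preserves $\cE$. Thus $p_i\equiv\gamma_n$ maximizes both $P(\cE)$ and $P(\cE\mid\cF)$.
\end{remark}

From now on $p_i\equiv\gamma_n$, so the pairs $(Z_i,Y_i)$ are i.i.d. By the choice of $\lambda_k$, an occupied channel is retained with probability exactly $2^{-K}$. A hole is retained with probability
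\begin{equation}\label{eq:a}
a\triangleq\prod_{k=1}^KP(G_1^k<\lambda_k\theta)\geq2^{-K}.
\end{equation}

\subsection{Asymptotic Performance}

We assume that $T$ and $m$ are fixed, that the $M_k$ are bounded, and that
\begin{equation}\label{eq:regime}
n\epsilon_n\to\infty
\quad\text{and}\quad
(K+1)^m\,2^K\epsilon_n\to0.
\end{equation}
For fixed $K\geq0$, condition \eqref{eq:regime} is exactly the hypothesis of \cite[Theorem~2]{TCW}. It also lets $K$ grow with $n$. The first lemma is an identity valid for every $n$, and it is the source of the expression $g(\rho)$.

\begin{lemma}\label{lem:bayes}
Let $\bY\triangleq(Y_1,\dots,Y_n)$ and $r\triangleq(1-\epsilon_n)\rho/a$. Then
\begin{equation}\label{eq:bayes}
P(\cE\mid\bY)=1-\prod_{i\in\hU}\Big(1+r\,e^{(1-1/\theta)Y_i}\Big)^{-1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bayes}.
\end{IEEEproof}

The second lemma allows us to assume that the reported energies are small.

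\begin{lemma}\label{lem:small}
Fix $\delta>0$, and let $\cA$ be the event that $Y_i\leq\delta$ for at least $T$ channels. Along any subsequence on which $\rho$ is bounded, we have $a\to1$, $P(\cA)\to1$, and
\[
P(\cE\cap\cF)=P(\cE\cap\cA)+o(\rho).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:small}.
\end{IEEEproof}

\begin{theorem}[Adaptive Tradeoff]\label{thm:A}
Under \eqref{eq:regime}, for every sequence $\gamma_n>0$, the worst-case error probabilities satisfy
\begin{equation}\label{eq:main}
P(\cE\mid\cF)\doteq g(\rho)
\quad\text{and}\quad
\PA\doteq g(\rho)+\pi_n.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:regime}, $n2^{-K}\to\infty$. On $\cF^c$ more than $n-T$ channels are occupied, and an error occurs as soon as one of them is retained. Hence $P(\cE\mid\cF^c)\geq1-(1-2^{-K})^{n-T}\to1$, that is, $P(\cE\cap\cF^c)\doteq\pi_n$. Since $\pi_n\to0$, both claims follow once we show
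\[
P(\cE\cap\cF)\doteq g(\rho).
\]
Every subsequence has a further subsequence on which $\rho$ is bounded or tends to infinity, so it suffices to treat these two cases.

Suppose that $\rho$ is bounded, and fix $\delta>0$. The event $\cA$ is determined by $\bY$. On $\cA$ the product in \eqref{eq:bayes} has $T$ factors, and every exponent $(1-1/\theta)Y_i$ lies in $[0,\delta]$. Therefore
\[
g(r)\,P(\cA)\leq P(\cE\cap\cA)\leq g(e^\delta r)\leq e^\delta g(r).
\]
By Lemma~\ref{lem:small}, $P(\cA)\to1$ and $r\doteq\rho$, so $g(r)\doteq g(\rho)$. The remainder $o(\rho)$ in that lemma is $o(g(\rho))$, because $g(\rho)\geq\rho/(1+\rho)$. Thus every limit point of $P(\cE\cap\cF)/g(\rho)$ lies in $[1,e^\delta]$. As $\delta$ is arbitrary, the ratio tends to $1$.

Suppose that $\rho\to\infty$. Then $r\geq(1-\epsilon_n)\rho\to\infty$. By \eqref{eq:a}, $\hU$ is nonempty with probability at least $1-(1-2^{-K})^n\to1$, and in that case \eqref{eq:bayes} is at least $r/(1+r)$. So $P(\cE\cap\cF)$ and $g(\rho)$ both tend to $1$.
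\end{IEEEproof}

The theorem determines exactly when the original formula holds.

\begin{corollary}[Range of Validity]\label{cor:range}
Under \eqref{eq:regime}, $\PA-g(\rho)\to0$. Moreover, $\PA\doteq g(\rho)$ if and only if $\pi_n=o(g(\rho))$. This is the case whenever $\liminf\rho>0$ or $\log(1+\gamma_n)=o(n\epsilon_n)$.
\end{corollary}
\begin{IEEEproof}
Combine \eqref{eq:main} with $\pi_n\leq2^Te^{-n\epsilon_n/2}$. For the last condition, note that $g(\rho)\geq(1+1/\rho)^{-1}\geq\theta^{-m}/2$ once $2^K\epsilon_n\leq1$.
\end{IEEEproof}

In particular, \eqref{eq:TCW} holds for the scalings $\epsilon_n=n^{\alpha-1}$ and $\gamma_n=n^\beta$, with $0<\alpha<1$ and $\beta>0$, that are simulated in \cite{TCW}. Condition \eqref{eq:regime} also covers the number of cycles $K\doteq\log\log(1/\epsilon_n)$ considered in \cite[Theorem~4]{TCW}, and indeed any $K\leq c\log_2(1/\epsilon_n)$ with a constant $c<1$. The optimization of $K$ in that theorem lets $m$ grow as well, and we make no claim about it.

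\subsection{Agility and Power Scaling}

The added term $\pi_n$ leaves the gains of adaptation found in \cite[Theorem~3 and Corollaries~1 and~2]{TCW} intact. To state them, fix $K$, set $M_1=\dots=M_K=1$, and let $S_n$ be the total number of samples that the adaptive procedure takes.

\begin{corollary}[Gains of Adaptation]\label{cor:gains}
Let $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, and let the non-adaptive procedure take $Mn$ samples.
\begin{enumerate}
\item If $m=M$, then $\PA\leq(1+o(1))\PNA$, and with probability tending to one the agility gain $Mn/S_n$ is at least $(2^{-K}+2/M)^{-1}$.
\item $\PA\to0$ if and only if $\gamma_n=\omega\big((2^K\epsilon_n)^{-1/m}\big)$. For $M\geq2$, the choice $m=2^K(M-2)+2$ gives $S_n/(Mn)\to1$ in probability.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:gains}.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}

We have derived the error probability of adaptive spectrum sensing by conditioning on the measurements. The quantity $\rho$ that governs it is a posterior odds, made up of about $1/\epsilon_n$ from the prior, a factor $1/2$ from each exploration cycle, and a factor $1/(1+\gamma_n)$ from each detection sample. To first order, the only other source of error is a band that does not contain the requested number of holes.

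\appendices

\section{Proof of Lemma~\ref{lem:bayes}}\label{app:bayes}

Let $f$ be the $\mathrm{Gamma}(m,1)$ density. Given $Z_i$, retention is independent of the detection samples. By Bayes' rule, for $0<y<\infty$,
\begin{align*}
\frac{P(Z_i=1\mid Y_i=y)}{P(Z_i=0\mid Y_i=y)}
&=\frac{(1-\epsilon_n)\,2^{-K}\,\theta^{-1}f(y/\theta)}{\epsilon_n\,a\,f(y)}\\
&=r\,e^{(1-1/\theta)y}.
\end{align*}
The pairs $(Z_i,Y_i)$ are independent, so given $\bY$ the indicators $Z_i$ are independent, with these odds for the retained channels. The set $\hU$ is a function of $\bY$ and contains only retained channels. Hence the product in \eqref{eq:bayes} is the conditional probability that all its members are holes.

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

Since $\theta^{-m}=2^K\epsilon_n\rho$ and $\rho$ is bounded, \eqref{eq:regime} gives $(K+1)/\theta\to0$. Markov's inequality for the $(m+1)$-th moment of each $G_1^k$ then yields
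\begin{equation}\label{eq:loss}
1-a=O(K\theta^{-m-1})=o(\theta^{-m}),
\end{equation}
and in particular $a\to1$. Let $G\sim\mathrm{Gamma}(m,1)$. Since $P(G\leq x)\leq x^m$, for finite $y$ we have
\begin{equation}\label{eq:low}
P(Z_i=1,\,Y_i\leq y)\leq2^{-K}(y/\theta)^m=\epsilon_n\rho\,y^m.
\end{equation}

Call a hole $j$ \emph{quiet} if $Y_j\leq\delta$. Let $\eta$ be the probability that $n-2$ given channels include fewer than $T$ quiet holes. Applying \eqref{eq:bin} with $q=\epsilon_n\,a\,P(G\leq\delta)$ shows that $\eta$ is exponentially small in $n\epsilon_n$, so $(n\epsilon_n)^2\eta\to0$. Each of $\cA^c$ and $\cF^c$ implies that the whole band has fewer than $T$ quiet holes. In particular $P(\cA^c)\leq\eta\to0$. It remains to bound the two ways in which $\cE\cap\cA$ and $\cE\cap\cF$ can differ.

On $\cA\cap\cF^c$, some occupied channel $i$ has $Y_i\leq\delta$, while the other channels include fewer than $T$ quiet holes. A union bound over $i$, independence, and \eqref{eq:low} give
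\[
P(\cA\cap\cF^c)\leq n\epsilon_n\rho\,\delta^m\eta=o(\rho).
\]

On $\cE\cap\cF\cap\cA^c$, the output contains an occupied channel $i$ and therefore omits some hole $j$. Then $Y_i<Y_j$, while the other $n-2$ channels include fewer than $T$ quiet holes. For a fixed pair $i\neq j$, we separate the cases in which $j$ is discarded and retained. By \eqref{eq:loss} and \eqref{eq:low},
\begin{multline*}
P(Z_i=1,\,Z_j=0,\,Y_i<Y_j)\\
\leq\epsilon_n\Big((1-a)2^{-K}+\epsilon_n\rho\,\bbe[G^m]\Big)=O(\epsilon_n^2\rho).
\end{multline*}
A union bound over pairs and independence give
\[
P(\cE\cap\cF\cap\cA^c)=O\big((n\epsilon_n)^2\rho\,\eta\big)=o(\rho),
\]
which completes the proof.

\section{Proof of Corollary~\ref{cor:gains}}\label{app:gains}

Each channel passes the first $k$ cycles independently, with probability between $2^{-k}$ and $2^{-k}+\epsilon_n$. By Chebyshev's inequality,
\[
\frac{S_n}{n}\to\sum_{k=0}^{K-1}2^{-k}+2^{-K}m=2+2^{-K}(m-2)
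\]
in probability, and powers above $\gamma_n$ can only decrease $S_n$. The limit is strictly less than $2+2^{-K}M$ when $m=M$, and it equals $M$ when $m=2^K(M-2)+2$. This proves both statements about $S_n$.

When $m=M$, the argument of $g$ in Theorem~\ref{thm:A} is $2^{-K}$ times that in Theorem~\ref{thm:NA}, and $\pi_n$ is the same in both. Hence $\PA\leq(1+o(1))\PNA$. Finally, since $\pi_n\to0$, we have $\PA\to0$ if and only if $\rho\to0$, that is, $(1+\gamma_n)(2^K\epsilon_n)^{1/m}\to\infty$. As $2^K\epsilon_n\to0$, this is the stated condition on $\gamma_n$.

\end{document}
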